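# Fundamental Limits of Sparse Event-Based Control for Unstable Multi-Input Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the least LQG cost that any causal policy can achieve on an unstable plant when the input is nonzero at only a fraction $r$ of the time steps. For almost every plant with $m\ge2$ inputs, this cost equals $e^{2\nu/r}$ up to plant-dependent constants and powers of $r$. Here $\nu$ is the sum of the log-moduli of every $m$th unstable pole, counted from the largest. If the unstable poles are also real, the exact order is $re^{2\nu/r}$. Periodic control attains these bounds, so it is asymptotically optimal among all event-based policies as the price of actuation grows. For every unstable plant satisfying the standard LQG assumptions, a fixed schedule matches the best event-based policy as $r\to0$, up to a vanishing relative loss in rate and in log-cost. On exceptional plants, however, this schedule cannot be evenly spaced. Periodic control can miss the optimal exponent by an arbitrarily large factor, and whether it is asymptotically optimal for a given integer plant is undecidable.

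## I. Introduction

A sparse controller leaves its actuators idle most of the time and pays for this in regulation performance. This paper asks how much it must pay. We consider unstable plants, where the loss is most severe, and we allow both the inputs and the actuation instants to depend arbitrarily on past measurements.

Earlier work falls broadly into two groups. The first designs and evaluates policies. It includes optimal designs for scalar plants [3], [4], approximate value functions [5], and rollout algorithms [6]. Our starting point is the work of Nishida and Okano [1], who add an actuation penalty to the LQG cost and bound the cost of a rollout policy by that of periodic control plus a small term. Their sequel [2] proves strict improvement under further conditions and also treats a rate constraint. These guarantees are relative to periodic control. They leave open how far either method is from the optimum.

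The second group proves limits. When the sampled signal is the full state, Antunes and Hespanha show that even spacing is optimal among fixed schedules with an integer mean interval [7]. They also prove a limit on event triggering for the $\ell_2$ gain [8]. One state sample removes all estimation error, whereas one actuation reaches only $m$ directions. We will see that even spacing can then fail badly. Limits on data rate and signal-to-noise ratio are governed by the product of all unstable poles [9]–[11]. They do not settle our question, since each actuation carries a real vector and its timing carries further information [12].

We prove three kinds of results.

1. For almost every unstable plant with $m\ge2$ inputs, we find the exponent of the optimal trade-off and show that periodic control attains it (Theorem 1). If the unstable poles are real, periodic control is within a plant-dependent constant factor of the optimum at every rate. This gives the leading term of the optimal penalized cost at high prices and shows that suitably tuned rollout attains it (Corollary 1).
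2. For every unstable plant in the setting of Section II, fixed schedules match event-based timing on the exponential scale, with an arbitrarily small relative increase in rate (Theorem 2).
3. The words "almost every" cannot be removed. Periodic control can be worse than optimal by any factor (Theorem 3), and no algorithm recognizes the plants on which it is asymptotically optimal (Theorem 4).

The main tool shows that the instants chosen by any feedback policy would, at most times, also suffice to reject disturbances that did not occur. Its proof uses a weighted union bound of the kind familiar from minimum description length estimation [13]. The undecidability proof uses the known device of writing a polynomial as an entry of a product of matrix powers [14]. Related undecidability results for linear reachability appear in [15].

Section II states the problem, and Section III relates feedback policies to fixed schedules. Section IV gives the main results, Section V gives examples, and Section VI concludes. All proofs are in the Appendix.

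*Notation:* Logarithms are natural, $x^+=\max\{x,0\}$, and $\mathbb N=\{1,2,\dots\}$. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on the plant, the weights, and the noise statistics. We write $f\sim g$ if $f/g\to1$.

## II. Problem Formulation

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^m$. The noises are i.i.d., zero-mean Gaussian, with covariances $\Omega_w,\Omega_v\succ0$. They are independent of each other and of the Gaussian initial state. We fix weights $Q\succeq0$ and $R\succ0$. Throughout, $(A,B)$ is controllable, and $(A,C)$ and $(A,Q^{1/2})$ are observable.

A *policy* selects $\delta_k\in\{0,1\}$ and $u_k$ as measurable functions of $y_0,\dots,y_k$ and an independent random seed, with $u_k=0$ whenever $\delta_k=0$. Its cost and rate are
$$J_c=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E[x_k^\top Qx_k+u_k^\top Ru_k],\qquad J_r=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\delta_k .$$
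The optimal trade-off is
$$D(r)=\inf\{J_c: J_r\le r\},\qquad 0<r\le1 .$$
Note that $D(r)\ge\operatorname{tr}(Q\Omega_w)>0$.

A *schedule* is a nonempty set $S\subset\mathbb Z$ that is invariant under some nonzero shift. Its density is $d(S)$, and its *gaps* are the differences between consecutive elements. A policy *follows* $S$ if $\delta_k=1$ exactly for $k\in S$. Let $D_{\rm fix}(r)$ be the infimum of $J_c$ over policies that follow a schedule of density at most $r$. As in [1], *periodic control* means $S=p\mathbb Z$, and $D_{\rm per}(p)$ denotes its optimal cost.

For a price $\theta>0$, the *penalized cost* is the upper long-run average of $\mathbb E[x_k^\top Qx_k+u_k^\top Ru_k+\theta\delta_k]$, as in [2]. Its infimum over all policies is $J^*(\theta)$. Its infimum over periodic control is
$$J_{\rm per}(\theta)=\inf_p\{D_{\rm per}(p)+\theta/p\}.$$

We assume throughout that $A$ has $n\ge1$ eigenvalues outside the closed unit disk. We list them with multiplicity as $|\lambda_1|\ge\dots\ge|\lambda_n|>1$. Put $a_i=\log|\lambda_i|$, $\kappa=\lceil n/m\rceil$, $b_j=a_{(j-1)m+1}$, and
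$$\nu=\sum_{j=1}^\kappa b_j=\log|\lambda_1\lambda_{m+1}\lambda_{2m+1}\cdots| .\tag{1}$$

## III. Reduction to Fixed Schedules

### A. Preliminaries

Separate the unstable modes from the others by a change of coordinates. They obey
$$z_{k+1}=A_uz_k+B_uu_k+\tilde w_k,\qquad z_k\in\mathbb R^n,$$
where $(A_u,B_u)$ is controllable and $\tilde w_k$ has a positive-definite covariance. Let $F=A_u^{-1}$. We choose the coordinates so that $\|F\|\le e^{-a}$ for some $a\in(0,a_n)$.

For a schedule $S$, define
$$\Gamma_k(S)=\sum_{t\in S,\ t\ge k}F^{t-k+1}B_uB_u^\top (F^{t-k+1})^\top,\qquad \Lambda(S)=\max_k\Big\{-\tfrac12\log\lambda_{\min}(\Gamma_k(S))\Big\}.$$
We call $\Lambda(S)$, which may be infinite, the *level* of $S$. If $k\notin S$, then $\Gamma_k=F\Gamma_{k+1}F^\top$. Hence the maximum is attained at $k=t+1$ for some $t\in S$. A fixed change of coordinates alters all levels by at most a constant.

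### B. The Cost of a Fixed Schedule

Let $x^\top P_k(S)x$ be the least value of $\sum_{i\ge k}(|x_i|^2+|u_i|^2)$ for the noise-free plant, started at $x_k=x$ with inputs supported on $S$.

**Lemma 1.** *Let $\Lambda(S)\le\Lambda$, where $2\le\Lambda<\infty$.*

*(i) If $A$ has no eigenvalue on the unit circle, some policy following $S$ has $J_c\le K(1+d(S)e^{2\Lambda})$.*

*(ii) In general, there is a schedule $S'$ with $d(S')\le d(S)+n_x\Lambda^{-2}$ and $\max_k\|P_k(S')\|\le\Lambda^Ke^{2\Lambda}$. Some policy following $S'$ has $J_c\le\Lambda^Ke^{2\Lambda}$.*

*Moreover, for every $p\in\mathbb N$,*
$$D_{\rm per}(p)\ge c\,p^{-1}e^{2\Lambda(p\mathbb Z)} .\tag{2}$$

*Proof:* See Appendix A.

### C. The Instants Chosen by a Feedback Policy

Fix a policy with $J_c<J<\infty$ and $J_r<r$, and set
$$L=1+\tfrac12\log(1+J/r).\tag{3}$$
Let $0<\varepsilon\le\varepsilon_0:=\min\{1/8,e^a-1\}$ and $\beta=1+\varepsilon$. For a set $s\subset\{0,\dots,T-1\}$ containing $0$, define weighted Gramians by $G_T=I$ and
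$$G_k=\begin{cases}\beta F(G_{k+1}+B_uB_u^\top)F^\top,&k\in s,\\ FG_{k+1}F^\top,&k\notin s.\end{cases}$$
Put
$$Z_k=-\tfrac12\log\lambda_{\min}(G_k),\qquad N=|s|,\qquad W=\#\{1\le k\le T:Z_k>L\}.$$
Thus $W$ counts the times at which some direction needs more energy than the policy typically spends per actuation.

Since $\beta\|F\|^2\le e^{-a}$, we have, uniformly in $\varepsilon$,
$$Z_k\ge-K,\qquad Z_k\le Z_{k+1}+K,\qquad Z_k\ge Z_{k+1}+a\ \text{ if }k\notin s.\tag{4}$$

**Lemma 2.** *Evaluate these quantities on the random set $\mathcal S=\{0\}\cup\{k<T:\delta_k=1\}$. There are arbitrarily large $T$ for which $\mathbb EN\le rT$ and*
$$\mathbb EW\le K\varepsilon\,\mathbb E\sum_{t\in\mathcal S}(L-Z_{t+1})^++KrT\log(1/\varepsilon).\tag{5}$$

*Proof:* See Appendix B.

**Lemma 3.** *If some policy has $J_c<J$ and $J_r<r$, then $L\ge c/r$, and there is a schedule $S$ with*
$$d(S)\le r(1+KL^{-1/3}),\qquad \Lambda(S)\le L+K\sqrt L .$$

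*Proof:* See Appendix C.

## IV. Performance Limits and Optimality of Periodic Control

Suppose that $\lambda_1,\dots,\lambda_n$ are distinct. In complex modal coordinates, $F$ becomes $\tilde F=\operatorname{diag}(\lambda_i^{-1})$ and $B_u$ becomes $\tilde B$. For $g\in\mathbb N^\kappa$, put $t_j=g_1+\dots+g_j$ and $\tau_i=t_{\lceil i/m\rceil}$. Let $M(g)$ consist of the first $n$ columns of $[\tilde F^{t_1}\tilde B\ \cdots\ \tilde F^{t_\kappa}\tilde B]$. Delete its first row and last column to obtain $M^-(g)$, and define
$$\Delta(g)=\det M(g)\prod_{i=1}^n\lambda_i^{\tau_i},\qquad \Delta^-(g)=\det M^-(g)\prod_{i=2}^n\lambda_i^{\tau_{i-1}} .$$
For $n=1$ we set $\Delta^-=1$.

**Assumption 1.** The matrix $A$ has no eigenvalue on the unit circle, and $\lambda_1,\dots,\lambda_n$ are distinct. For some $\gamma\ge0$ and all $p\in\mathbb N$ and $g\in\mathbb N^\kappa$,
$$|\Delta(p,\dots,p)|\ge c\,p^{-\gamma},\qquad |\Delta^-(g)|\ge c\,t_\kappa^{-\gamma}.$$

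**Theorem 1.** *Under Assumption 1, for all $r\in(0,1]$,*
$$c\,r^{1+2\gamma}e^{2\nu/r}\le D(r)\le D_{\rm per}(\lceil1/r\rceil)\le K\,r^{1-2\gamma}e^{2\nu/r}.\tag{6}$$
*If $m\ge2$, Assumption 1 holds for Lebesgue-almost every unstable pair $(A,B)$. It holds with $\gamma=0$ for almost every such pair whose unstable eigenvalues are real.*

*Proof:* See Appendices D and E.

**Remark 1.** The exponent $\nu$ is generally larger than both the fastest growth rate $a_1$ and the entropy per input $(a_1+\dots+a_n)/m$. Informally, the actuation that cancels the $m$ fastest modes has a size set by $\lambda_1$. It excites the next $m$ modes, which then grow at the rate of $\lambda_{m+1}$ until the next actuation, and so on.

The rollout rule of [1], [2] with base period $1$ and horizon $h$ works as follows. Every $h$ steps it selects an actuation pattern and feedback inputs for the next $h$ steps. They minimize the conditional expectation of the penalized cost of these steps plus a terminal cost $x^\top P_\star x$, where $P_\star$ is the stabilizing solution of the standard LQ Riccati equation.

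**Corollary 1.** *Suppose that $\frac r2\log D(r)\to\bar\nu\in(0,\infty)$ as $r\to0$. Then, as $\theta\to\infty$,*
$$J^*(\theta)\sim\frac{2\bar\nu\,\theta}{\log\theta}.$$
*If $Q\succ0$ and $h/\log\theta\to\infty$, the penalized cost of the above rollout rule has the same asymptotics. Under Assumption 1, the limit exists, $\bar\nu=\nu$, and $J_{\rm per}(\theta)\sim J^*(\theta)$.*

*Proof:* See Appendix F.

Under Assumption 1, the guarantees of [1], [2], applied with the best base period, therefore become guarantees of asymptotic optimality among all policies.

The remaining results do not use Assumption 1. The first allows repeated poles, poles on the unit circle, and any controllable input matrix.

**Theorem 2.** *For every plant of Section II and every $\epsilon>0$, all sufficiently small $r$ satisfy*
$$D_{\rm fix}((1+\epsilon)r)\le D(r)^{1+\epsilon}.$$

*Proof:* See Appendix C.

The fixed schedule in Theorem 2 cannot always be evenly spaced.

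**Theorem 3.** *For every $\ell\in\mathbb N$ there is a controllable pair, in which $A/2$ is a permutation matrix and the columns of $B$ are coordinate vectors, such that for all $p\in\mathbb N$,*
$$D_{\rm fix}(1/p)\le K\,4^{3p},\qquad D_{\rm per}(p)\ge c\,4^{\ell p}.$$
*Consequently, $\liminf_{\theta\to\infty}J_{\rm per}(\theta)/J^*(\theta)\ge\ell/3$.*

*Proof:* See Appendix G.

One might hope to replace Assumption 1 by a checkable necessary and sufficient condition for the optimality of periodic control. No such condition exists.

**Theorem 4.** *From any nonconstant integer polynomial $\Psi$ with $\Psi(0)\ne0$, one can compute a controllable pair of integer matrices $(A,B)$ such that $\frac1{2p}\log D_{\rm per}(p)\to\nu$ and the following hold as $r\to0$.*

*(i) If $\Psi$ has no integer zero, then $\frac r2\log D(r)\to\nu$.*

*(ii) If $\Psi$ has an integer zero, then $\limsup\frac r2\log D(r)\le\nu-\log2$.*

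*Hence it is undecidable, given integer matrices $(A,B)$, whether $J_{\rm per}(\theta)\sim J^*(\theta)$. This remains so when $C,Q,R,\Omega_w,\Omega_v$ are identity matrices.*

*Proof:* See Appendix H.

## V. Illustrative Examples

First take
$$A=\operatorname{diag}(8,\lambda,2),\qquad B=\begin{bmatrix}0&1\\1&0\\1&1\end{bmatrix},\qquad 2<\lambda<8 .$$
Direct calculation gives $\Delta^-(g)=1$ and $\Delta(g)=(2/\lambda)^{g_2}-1$. Assumption 1 holds with $\gamma=0$, and $\nu=\log16$. Thus $D(r)$ has the exact order $r\,256^{1/r}$, and $J^*(\theta)\sim8\theta/\log_2\theta$. Neither expression depends on the middle pole. For $\lambda=4$, the fastest pole and the entropy per input would both suggest the smaller base $64$.

Next apply the construction of Appendix H to $\Psi(y)=y-1$. It produces a plant with 19 states, 6 inputs, and $\nu=30\log2$. Up to powers of $p$, periodic control costs $4^{30p}$, whereas alternating the gaps $p$ and $p+1$ costs at most $4^{29p}$. The second schedule acts less often and performs exponentially better.

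## VI. Conclusion

We have identified the exponent of the optimal trade-off between LQG cost and actuation rate for almost every unstable multi-input plant. On these plants, periodic control and suitably tuned rollout are asymptotically optimal at high prices. On exceptional plants, uneven fixed schedules can be exponentially better, and recognizing these plants is undecidable. We have not determined the power of $r$ in (6) for complex poles. Plants of spectral radius at most one, including the two-mass example of [1], are outside the scope of our results.

## Appendix

### A. Proof of Lemma 1

The Kalman estimate satisfies $\hat x_{k+1}=A\hat x_k+Bu_k+\omega_k$. The innovations $\omega_k$ have zero mean and bounded covariances, and they are independent of each other and of $\hat x_0$. The estimation error also has bounded covariance. Apply the sum of the optimal noise-free responses to $\hat x_0,\omega_0,\omega_1,\dots$. These responses are linear, so cross terms have zero mean. This policy follows $S$ and satisfies
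$$J_c\le K\cdot(\text{mean of }\|P_k(S)\|\text{ over a period}).\tag{7}$$

(i) From $z_k$, use $u_t=-B_u^\top(F^{t-k+1})^\top\Gamma_k^{-1}z_k$ for $t\in S$, $t\ge k$. This input has energy $z_k^\top\Gamma_k^{-1}z_k$ and gives
$$z_i=-\sum_{t\ge i}F^{t-i+1}B_uu_t,\qquad i\ge k.\tag{8}$$
Apart from a decaying free response, both the stable and the unstable coordinates are convolutions of $u$ with summable kernels. Thus $\|P_k\|\le K(1+\|\Gamma_k^{-1}\|)$. If $t<k\le t'$ for consecutive $t,t'\in S$, then $\|\Gamma_k^{-1}\|\le e^{2\Lambda-2a(k-t-1)}$. Summing over each gap and using (7) proves (i).

(ii) Form $S'$ by adding a burst of $n_x$ consecutive instants every $\lceil\Lambda^2\rceil$ steps. For a suitable $K$, the terms of $\Gamma_k(S)$ with $t\ge k+K\Lambda$ have total norm at most $e^{-2\Lambda}/2$. Using the truncated Gramian in the above input brings $z$ to zero in $K\Lambda$ steps with energy at most $2e^{2\Lambda}|z_k|^2$, and (8) still holds. The powers of the remaining block of $A$ grow at most polynomially. The next complete burst, at most $K\Lambda^2$ steps later, brings the whole state to zero by controllability. This bounds $P_k(S')$, and (7) bounds the cost.

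For (2), let $\bar P_k$ be defined as $P_k(p\mathbb Z)$ but with the weights $Q,R$, allowing infinite values. By finite-horizon dynamic programming and monotone convergence, even state feedback costs at least the mean of $\mathbb E[w_0^\top\bar P_kw_0]$ over a period. By observability, a noise-free trajectory of finite cost tends to zero. It therefore satisfies (8), so its input energy is at least $|\xi^\top z_k|^2/\xi^\top\Gamma_k\xi$ for every $\xi$. Taking the $k$ and $\xi$ that attain the level proves (2). ∎

### B. Proof of Lemma 2

Observability gives $\sum_{k<T}\mathbb E|x_k|^2=O(T)$, so $\mathbb E|z_T|^2$ is bounded along a subsequence. For large $T$ in this subsequence,
$$\mathbb EN\le rT,\qquad \mathbb E\Big[|z_T|^2+\sum_{k<T}|u_k|^2\Big]\le KJT.\tag{9}$$

Fix a deterministic set $s$. For $t\in s$, let $t'$ be the next element of $s\cup\{T\}$, and let $g_t=t'-t$. Let $\xi_t$ be a unit eigenvector of $G_{t+1}$ for its least eigenvalue. Define
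$$X_t(s)=\xi_t^\top\Big(z_{t+1}+\sum_{i=t+1}^{t'-1}F^{i-t}\tilde w_i\Big),$$
$$V_t=\min\{(Z_{t+1}-L)^+,ag_t\},\qquad H_t=\min\{|Z_{t+1}-L|,ag_t\}.$$
Here $z$ is the actual closed-loop trajectory, whether or not $\mathcal S=s$.

*Step 1: the $X_t$ are rarely small.* Let $\mathcal F_k$ be generated by $x_0$, the seed, all measurement noises, and $w_0,\dots,w_{k-1}$. Then $X_t(s)$ is $\mathcal F_{t'}$-measurable. Given $\mathcal F_t$, it is Gaussian with variance at least $c$, so $\mathbb E[\max\{1,|X_t(s)|^{-1/2}\}\mid\mathcal F_t]\le K$. Successive conditioning gives
$$\mathbb E\exp\Big(\tfrac12\sum_{t\in s}\log^+\frac1{|X_t(s)|}\Big)\le K^{|s|}.\tag{10}$$

Generate $s$ by choosing its gaps backward from $T$ until $0$ is reached. Given the later gaps, $Z_{t+1}$ is a function of $g_t$. By (4), it increases by at least $a$ when $g_t$ increases by one. The sum of $e^{-\varepsilon H_t}$ over the choices of $g_t$ is therefore at most $3/(1-e^{-\varepsilon a})\le K/\varepsilon$. Induction on this tree of choices gives
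$$\sum_s\prod_{t\in s}\frac\varepsilon K e^{-\varepsilon H_t}\le1.\tag{11}$$

Put
$$\Xi(s)=\sum_{t\in s}\Big[\tfrac12\log^+\frac1{|X_t(s)|}-\varepsilon H_t-K\log\frac1\varepsilon\Big].$$
For large $K$, (10) and (11) give $\mathbb Ee^{\Xi(\mathcal S)}\le\sum_s\mathbb Ee^{\Xi(s)}\le1$. Jensen's inequality yields
$$\mathbb E\sum_{t\in\mathcal S}\log^+\frac1{|X_t(\mathcal S)|}\le2\varepsilon\,\mathbb E\sum_{t\in\mathcal S}H_t+KrT\log\frac1\varepsilon.\tag{12}$$

*Step 2: a large $V_t$ forces a small $X_t$.* Now let $s=\mathcal S$. Put $\eta_k=\sum_{i=k}^{T-1}F^{i-k+1}\tilde w_i$ and $\zeta_k=z_k+\eta_k$. Then
$$\zeta_k=F(\zeta_{k+1}-B_uu_k),\qquad \zeta_T=z_T.$$
Set $\mathcal E_T=|z_T|^2$. Let $\mathcal E_k=(\mathcal E_{k+1}+|u_k|^2)/\beta$ for $k\in\mathcal S$, and $\mathcal E_k=\mathcal E_{k+1}$ otherwise. Backward induction and the Cauchy–Schwarz inequality give
$$|\xi^\top\zeta_k|^2\le(\xi^\top G_k\xi)\,\mathcal E_k\quad\text{for all }\xi.$$
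Since $X_t=\xi_t^\top(\zeta_{t+1}-F^{g_t-1}\eta_{t'})$, whenever $V_t>0$ we have
$$|X_t|\le e^{-V_t}\varrho_t,\qquad \varrho_t:=e^{-L}\mathcal E_{t+1}^{1/2}+e^a|\eta_{t'}|.$$
In all cases, therefore,
$$V_t\le\log^+\frac1{|X_t|}+\tfrac12\log\frac1\varepsilon+\varepsilon\varrho_t^2.\tag{13}$$

A geometric sum and (9) give $\mathbb E\sum_{t\in\mathcal S}\mathcal E_{t+1}\le KJT/\varepsilon$. Moreover, $\eta_T=0$, and $\eta_k$ has bounded variance and is independent of $\delta_k$. Hence $\mathbb E\sum_{t\in\mathcal S}|\eta_{t'}|^2\le KrT$. Since $e^{-2L}J\le r$, it follows that $\mathbb E\sum_t\varrho_t^2\le KrT/\varepsilon$.

*Step 3: conclusion.* Combine (12), (13), and $H_t\le V_t+(L-Z_{t+1})^+$ to obtain
$$(1-2\varepsilon)\,\mathbb E\sum_tV_t\le2\varepsilon\,\mathbb E\sum_t(L-Z_{t+1})^++KrT\log(1/\varepsilon).$$
By (4), at most $1+V_t/a$ times $k\in(t,t']$ have $Z_k>L$. Summing over $t$ proves (5). ∎

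### C. Proofs of Lemma 3 and Theorem 2

Take $\varepsilon=\min\{\varepsilon_0,1/L\}$. Then (4) and (5) give $\mathbb EW\le KrT\log(2L)$. Also, by (4),
$$\text{each interval }(t,t']\text{ contains at most }KL\text{ times with }Z_k\le L.\tag{14}$$
Thus $T\le W+KLN$. Taking expectations gives $L\ge c/r$.

Choose a realization $s$ for which $N+nW/\sqrt L$ is at most its expectation. Cut $\{1,\dots,T\}$ into blocks of length $\lceil\sqrt L\rceil$ and a shorter remainder. At most $W/\sqrt L$ complete blocks have $Z_k>L$ throughout. Add to $s$ a burst of $n$ consecutive instants at the start of each such block, and one more starting at $T$. Repeat the result with period $T+n$ to obtain $S$. For large $T$, we have $d(S)\le r(1+KL^{-1/3})$.

At the start of a burst, $\Gamma_k(S)\succeq cI$ by controllability. Next, expand $G_k$ as a sum. Its terms at lags beyond $KL$ have total norm at most $e^{-2L}/2$. The other terms have weights at most $\beta^{KL}\le e^K$. The terminal term is controlled by $\Gamma_T(S)\succeq cI$. Hence
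$$G_k\preceq K\Gamma_k(S)+\tfrac12e^{-2L}I,$$
and $Z_k\le L$ implies $\Gamma_k(S)\succeq ce^{-2L}I$.

The times with $\Gamma_k(S)\succeq ce^{-2L}I$ are therefore at most $K\sqrt L$ apart. Since $\Gamma_k\succeq F\Gamma_{k+1}F^\top$, we get $\Lambda(S)\le L+K\sqrt L$. This proves Lemma 3.

For Theorem 2, $D(r)$ is finite by Lemma 1(ii), applied to widely spaced bursts. Apply Lemma 3 with cost bound $2D(r)$ and rate bound $(1+\epsilon/2)r$. Since $L\ge c/r$, we have $2L\sim\log D(r)$ and $L^{-2}=o(r)$. Lemma 1(ii) now gives a schedule of density at most $(1+\epsilon/2+o(1))r$ and cost at most $e^{2L+K\sqrt L}=D(r)^{1+o(1)}$. ∎

### D. Proof of the Bounds in Theorem 1

*Determinant estimates.* Work in modal coordinates. Let $G$ be a weighted or unweighted Gramian at the step following an actuation. Suppose that at least $\kappa$ actuations follow, with gaps $g_1,\dots,g_\kappa$. Then $G=\mathcal R\mathcal R^*$, where each column of $\mathcal R$ is a weight times $\tilde F^\sigma$ times a bounded vector. There are boundedly many columns at each lag $\sigma$.

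Any $n$ columns have ordered lags $\sigma_1\le\dots\le\sigma_n$ with $\sigma_i\ge\tau_i$. Their squared weights lie between $1$ and $\beta^{\kappa+\sigma_i-\tau_i}$. By the rearrangement inequality, their unweighted determinant has modulus at most $K\exp(-\sum_ia_i\sigma_i)$. The Cauchy–Binet formula and $\beta\le e^a$ give
$$|\Delta(g)|^2\le\det G\cdot\exp\Big(2\sum_{i=1}^na_i\tau_i\Big)\le K.$$

The same argument bounds every principal minor of order $n-1$ by $K\exp(-2\sum_{i\ge2}a_i\tau_{i-1})$. The minor that omits the first index is at least $|\Delta^-(g)|^2$ times this exponential. Moreover,
$$\sum_{i\ge1}a_i\tau_i-\sum_{i\ge2}a_i\tau_{i-1}=\sum_jb_jg_j.$$
Since $(G^{-1})_{11}\le\|G^{-1}\|\le\operatorname{tr}G^{-1}$, Cramer's rule gives
$$\log|\Delta^-(g)|-K\le-\tfrac12\log\lambda_{\min}(G)-\sum_jb_jg_j\le K-\log|\Delta(g)|.\tag{15}$$

*Upper bound.* By (15), $\Lambda(p\mathbb Z)\le\nu p+\gamma\log p+K$. Apply Lemma 1(i) with $p=\lceil1/r\rceil$.

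*Lower bound.* Take a policy with $J_c<J$ and $J_r<r$. List $\mathcal S\cup\{T\}$ as $0=s_0<\dots<s_N=T$. For $0\le l<N-\kappa$, (15) gives
$$Z_{s_l+1}\ge Y_l:=\sum_{j=1}^\kappa b_j(s_{l+j}-s_{l+j-1})-\gamma\log(s_{l+\kappa}-s_l)-K.$$

Choose $K_0\ge a_1$ such that $Z_{k+1}\ge Z_k-K_0$ for all $k$. Then $Y_l\le K_0(s_{l+\kappa}-s_l)$. Hence at least $(Y_l-L)^+/K_0$ times in $(s_l,s_{l+\kappa}]$ have $Z_k>L$. Each time lies in at most $\kappa$ of these intervals, so
$$\sum_l(Y_l-L)^+\le KW.$$

By (14), the first $\kappa$ and the last $\kappa$ gaps have total length at most $W+KL$. Using $\log x\le\log(1/r)+rx$, we obtain
$$\sum_lY_l\ge\nu T-N\big(\gamma\log^+(1/r)+K\big)-K(W+L+rT).$$
This also holds when the sum is empty. On the other hand,
$$Y_l\le L-(L-Z_{s_l+1})^++(Y_l-L)^+.$$
The last $\kappa$ elements of $\mathcal S$ contribute at most $KL$ to $\sum_t(L-Z_{t+1})^+$. Therefore
$$\nu T+\sum_{t\in\mathcal S}(L-Z_{t+1})^+\le N\big(L+\gamma\log^+(1/r)+K\big)+K(W+L+rT).$$

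No constant here depends on $\varepsilon$. Take expectations and insert (5), with $\varepsilon$ a constant so small that the sum in (5) is absorbed by the left side. Dividing by $T$ and letting $T\to\infty$ gives
$$L\ge\nu/r-\gamma\log^+(1/r)-K.$$
Let the strict bounds on rate and cost decrease to $r$ and $D(r)$. By (3), $1+D(r)/r\ge cr^{2\gamma}e^{2\nu/r}$. Since $D(r)\ge c$ and $r\le1$, this proves (6). ∎

### E. Proof of the Genericity Statement in Theorem 1

For almost every $A$, the coefficients of the characteristic polynomial are algebraically independent over $\mathbb Q$, and hence so are the eigenvalues. Fix such an $A$. Its eigenvalues are distinct and off the unit circle, and two of them have equal moduli only if they are conjugate. Since $m\ge2$, we have $|\lambda_i|>|\lambda_{i+m}|$.

Let $\mu_1,\dots,\mu_d$, with $d\le\kappa$, be eigenvalues of strictly decreasing moduli. Then
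$$\det[\mu_i^{-t_j}]_{i,j\le d}\prod_{i}\mu_i^{t_i}=\sum_\pi\operatorname{sgn}(\pi)\prod_{j=1}^d\Big(\prod_{i\ge j}\frac{\mu_i}{\mu_{\pi(i)}}\Big)^{g_j},\tag{16}$$
where $\pi$ runs over permutations. Each inner product either equals $1$ or has modulus less than $1$. Thus (16) extends continuously in $g$ to the compact space $(\mathbb N\cup\{\infty\})^d$. At each point of this space, its value is an integer Laurent polynomial in the $\mu_i$ with constant term $1$. It is nonzero by algebraic independence. Hence the modulus of (16) is bounded below uniformly in $g$.

View $\Delta(g)$ as a polynomial in the entries of $\tilde B$. Consider the monomial $\prod_i\tilde B_{i,j(i)}$ with $j(i)\equiv i\pmod m$. Its coefficient is a product of expressions (16), one for each residue class, so its modulus is at least $c$. The same argument, applied to $\lambda_2,\dots,\lambda_n$, treats $\Delta^-(g)$.

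We have $\tilde B=VB$ for a complex matrix $V$ of full row rank. Substitution of $VB$ is an injective linear map on the polynomials of degree at most $n$. As polynomials in the real matrix $B$, both $\Delta(g)$ and $\Delta^-(g)$ therefore have suprema on any fixed ball that are bounded below uniformly in $g$.

The multivariate Remez inequality [16] implies the following. If $f$ is a nonzero real polynomial of degree at most $n$, then $|f|\le\epsilon\sup|f|$ on at most a fraction $K\epsilon^{1/n}$ of a ball, where the supremum is over that ball and $K$ depends only on $n$ and the dimension. Apply this to the real or imaginary parts of $\Delta(g)$ and $\Delta^-(g)$, with $\epsilon=t_\kappa^{-n(\kappa+1)}$.

The exceptional measures are summable over $g\in\mathbb N^\kappa$. By the Borel–Cantelli lemma, almost every $B$ is exceptional for only finitely many $g$. Also, almost every $B$ is a zero of none of these polynomials. Assumption 1 follows with $\gamma=n(\kappa+1)$.

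If the unstable eigenvalues are real, their moduli are all distinct. Expanding as in (16), the polynomials $\Delta(g)$ and $\Delta^-(g)$ themselves extend continuously to $(\mathbb N\cup\{\infty\})^\kappa$. They remain nonzero there by the coefficient bound. This space is countable, so almost every $B$ is a zero of none of them. Compactness gives Assumption 1 with $\gamma=0$. Fubini's theorem completes the proof. ∎

### F. Proof of Corollary 1

Fix $\epsilon\in(0,1)$ and let $r_\pm=2(1\pm\epsilon)\bar\nu/\log\theta$. Then
$$D(r_\pm)=\theta^{1/(1\pm\epsilon)+o(1)}.$$
The rate $r_+$ gives penalized cost at most $(1+o(1))\theta r_+$. Conversely, for large $\theta$, every policy has either $J_r>r_-$ or $J_c\ge\theta$. This proves the formula for $J^*$. The two halves of this argument apply separately to upper and lower bounds on the exponent, and also to periodic control. With (6), this proves the last assertion.

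For rollout, Lemma 3 and Lemma 1(ii) provide a schedule $S$ with
$$d(S)\le(1+\epsilon+o(1))r_+,\qquad \max_k\|P_k(S)\|=o(\theta/\log\theta).$$
There is also an integer $k_\epsilon$ such that every noise-free state $x$ can be brought to zero in $k_\epsilon$ steps at cost at most $x^\top(P_\star+\epsilon Q)x$. Indeed, one may run the LQ feedback for long enough and finish with a deadbeat input.

Consider the following candidate for one rollout block. Act during the first $k_\epsilon$ steps, and also according to a length-$h$ window of $S$ with at most $h\,d(S)$ elements. Use the first $k_\epsilon$ steps to cancel the initial estimate. Add the responses to later innovations from Appendix A. Since $P_\star$ gives the unconstrained optimal cost, the terminal cost of each response is at most the cost of its continuation along $S$.

Let $\mathcal C_l$ be the expected penalized cost of rollout in block $l$, and let $\mathcal V_l=\mathbb E[x_{lh}^\top P_\star x_{lh}]$. Rollout does at least as well as the candidate, and $\mathbb E[x_{lh}^\top Qx_{lh}]\le\mathcal C_l$. Therefore
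$$\mathcal C_l+\mathcal V_{l+1}\le\mathcal V_l+\epsilon\,\mathcal C_l+Kh\max_k\|P_k(S)\|+\theta\big(k_\epsilon+h\,d(S)\big).$$
Summing over $l$ bounds the average cost by
$$\frac{\theta d(S)+\theta k_\epsilon/h+o(\theta/\log\theta)}{1-\epsilon}.$$
Let $\theta\to\infty$ and then $\epsilon\to0$. ∎

### G. Proof of Theorem 3

Choose a prime $q>4\ell^2$, and let $\Sigma e_i=e_{i+1}$ be the cyclic shift on coordinates indexed by $\mathbb Z_q$. For each $j\in\mathbb Z_q$, form a subsystem with state matrix $2\Sigma$. Its input columns are the vectors $e_i$ with $i\notin O_j:=\{j,2j,\dots,\ell j\}$. Each subsystem is controllable. Let $(A,B)$ be their direct sum.

Every $\Gamma_k(S)$ is diagonal. Its entry for coordinate $i$ of subsystem $j$ is the sum of $4^{-(t-k+1)}$ over those $t\in S$, $t\ge k$, for which $i+t-k+1\notin O_j$.

For $S=p\mathbb Z$, take $k=1$, $i=0$, and $j\equiv p$. The first $\ell$ terms are absent, so $\Lambda(p\mathbb Z)\ge(\ell+1)p\log2-K$. Now (2) gives the lower bound.

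Suppose that a translate of $\{0,1,\varsigma\}$ lies in some $O_j$. Then $\varsigma=i'/i$ in $\mathbb Z_q$ for integers with $|i|,|i'|<\ell$ and $i\neq0$. Fewer than $4\ell^2$ residues have this form, so we can choose $\varsigma$ not of this form.

Take a schedule whose residues cycle through $0,1,\varsigma$ and whose gaps lie in $[p,p+q)$. Among any three consecutive instants, at least one contributes to each diagonal entry. Thus the level is at most $3(p+q)\log2$, and Lemma 1(i) gives the upper bound. The statement about prices follows as in Appendix F. ∎

### H. Proof of Theorem 4

*Construction.* Let $\Psi$ have $q-1$ variables, and define
$$\Phi(g_1,\dots,g_q)=\prod_{i=1}^q\Psi(g_{i+1}-g_i,\dots,g_{i+q-1}-g_i),$$
with indices modulo $q$. This polynomial is invariant under cyclic shifts, and $\Phi(p,\dots,p)\ne0$. If $\Psi$ has no integer zero, neither does $\Phi$. If $\Psi(y)=0$, then $\Phi(p,p+y_1,\dots,p+y_{q-1})=0$ for every $p$.

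Identify $\mathbb R^m$, through the monomial basis, with the polynomials in $q$ variables of degree at most $\deg\Phi$. Let $U_j$ shift the $j$th variable by one. This is a unipotent integer matrix. Let $\phi$ be the coefficient vector of $\Phi$, and let $e_1$ be the coordinate vector of the constant term. Then
$$e_1^\top U_1^{g_1}\cdots U_q^{g_q}\phi=\Phi(g_1,\dots,g_q).\tag{17}$$

Set $\rho_j=2^{q+2-j}$ for $0\le j\le q+1$, and $\alpha=(\rho_1\cdots\rho_{q+1})^{q+2}\ge2\rho_0$. Define
$$E_0=\operatorname{diag}(\alpha,\rho_0,\dots,\rho_0),\qquad E_j=\rho_jU_j\quad(1\le j\le q),$$
$$A^\top=\operatorname{diag}(E_0,\dots,E_q,2),\qquad B^\top=[\,I\ \cdots\ I\ \ \phi\,].$$
The blocks have disjoint spectra, and $B^\top$ is injective on each block. The pair is therefore controllable by the Hautus test. All eigenvalues are unstable, and (1) gives
$$\nu=\log\alpha+\sum_{j=1}^{q+1}\log\rho_j.$$

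*The Gramian after an actuation.* Let $t_0<t_1<\cdots$ be the lags of the later actuations, with $g_0=t_0$ and $g_j=t_j-t_{j-1}$. For $\xi=(\xi_0,\dots,\xi_q,\xi_*)$,
$$\xi^\top\Gamma\xi=\sum_{i\ge0}|f(t_i)|^2,\qquad f(t)=\sum_{j=0}^qE_j^{-t}\xi_j+2^{-t}\xi_*\phi.$$
Put
$$Z=-\tfrac12\log\lambda_{\min}(\Gamma),\qquad Y=g_0\log\alpha+\sum_{j=1}^{q+1}g_j\log\rho_j,\qquad g_*=\min_{1\le j\le q+1}g_j.$$
Suppose that $\Theta$ is large, $g_*\ge\sqrt\Theta$, and $g_0,\dots,g_{q+1}\le2\Theta$. We claim that
$$|Z-Y|\le K\log\Theta\qquad\text{if }\Phi(g_1,\dots,g_q)\ne0,\tag{18}$$
$$Z\le Y-\min\{g_0,g_*\}\log2+K\log\Theta\qquad\text{if }\Phi(g_1,\dots,g_q)=0.\tag{19}$$

To prove this, let $\sigma_j=\prod_{l=j+1}^{q+1}\rho_l^{g_l}$. Substitute $\xi_j=\sigma_jE_j^{t_j}\eta_j$ and $\xi_*=2^{t_{q+1}}s$. With $\eta_{q+1}=s\phi$, $U_{q+1}=I$, and $\eta=(\eta_0,\dots,\eta_{q+1})$, we obtain
$$\begin{aligned}f(t_i)/\sigma_i&=\eta_i+U_{i+1}^{g_{i+1}}\eta_{i+1}+O(\Theta^K2^{-g_*}|\eta|),\qquad 0\le i\le q,\\ f(t_{q+1})&=s\phi+O(\Theta^K2^{-g_*}|\eta|).\end{aligned}\tag{20}$$
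Indeed, the unipotent factors are polynomially bounded. The remaining factor multiplying $\eta_j$ is $\prod_{l=i+1}^j(\rho_j/\rho_l)^{g_l}$ for $j\ge i+2$, and at most $\prod_{l=j+1}^i(\rho_l/\rho_j)^{g_l}$ for $j<i$. Both products are at most $2^{-g_*}$.

The main part of (20) is bidiagonal and has an inverse of norm at most $\Theta^K$. The errors are linear in $\eta$, with coefficients smaller than any fixed negative power of $\Theta$.

Suppose first that $\xi^\top\Gamma\xi\le1$. Back substitution in (20) gives $|\eta|\le\Theta^K$. Since $\sigma_i\ge2^{g_*}$ for $i\le q$, it also gives, by (17),
$$e_1^\top\eta_0=(-1)^{q+1}s\,\Phi(g_1,\dots,g_q)+O(\Theta^K2^{-g_*}).\tag{21}$$
Now $e_1^\top\xi_0=e^Ye_1^\top\eta_0$. All other coordinates of $\xi$ are at most $\Theta^K\rho_0^{g_0}\sigma_0\le\Theta^K2^{-g_0}e^Y$ in modulus. Since $e^Z$ is the supremum of $|\xi|$ over $\xi^\top\Gamma\xi\le1$, this proves (19) and the upper bound on $Z$ in (18).

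For the lower bound, put $s=1$ and solve $f(t_0)=\dots=f(t_q)=0$, which is possible by (20). Again $|\eta|\le\Theta^K$, and (21) holds. A nonzero value of $\Phi$ is an integer, so $|\xi|\ge e^Y/2$. Each summand of $f(t_{q+1})$ has norm at most $\Theta^K$, so $\sum_{t\ge t_{q+1}}|f(t)|^2\le\Theta^K$. This proves (18).

*Periodic control and case (ii).* By (18), $\Lambda(p\mathbb Z)=\nu p+O(\log p)$. Lemma 1 then gives $\log D_{\rm per}(p)=2\nu p+O(\log p)$.

If $\Psi(y)=0$, repeat the gaps $p,p+y_1,\dots,p+y_{q-1}$ cyclically, with $p=\lceil1/r\rceil+\max_i|y_i|$. Any $q$ consecutive gaps form a zero of $\Phi$. By (19), the level is at most $(\nu-\log2)p+O(\log p)$. Lemma 1(i) proves (ii).

*Case (i).* Let $S$ be any schedule of level at most $\Lambda$, with $\Lambda$ large. Denote its successive gaps by $g_l$. Testing the Gramian with $\xi=(e_1,0,\dots,0)$ gives $g_l\log\alpha\le\Lambda+K$ for every $l$.

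Let $Y_l$ be the value of $Y$ for the gaps $g_l,\dots,g_{l+q+1}$. Let $\chi_l=1$ if $g_l<\sqrt\Lambda$, and $\chi_l=0$ otherwise. Uniformly in $S$ and $l$ as $\Lambda\to\infty$,
$$\frac{Y_l}\Lambda\le1+o(1)+\frac1{q+2}\sum_{j=1}^{q+1}(\chi_{l+j}-\chi_l).\tag{22}$$
To verify this, recall that $\sum_{j\ge1}\log\rho_j=\log\alpha/(q+2)$, and distinguish three cases.

- If $\chi_l=1$, the gap bound gives $Y_l/\Lambda\le1/(q+2)+o(1)$.
- If $\chi_l=0$ and some $\chi_{l+j}=1$, it gives $Y_l/\Lambda\le1+1/(q+2)+o(1)$.
- If all these indicators vanish, (18) with $\Theta=\Lambda$ gives $Y_l/\Lambda\le1+o(1)$.

Average (22) over a period. The indicator terms cancel, and the mean of $Y_l$ is $\nu/d(S)$. Thus $\nu\le(1+o(1))\Lambda\,d(S)$. Applying this to the schedule of Lemma 3, as in the proof of Theorem 2, gives $\liminf\frac r2\log D(r)\ge\nu$. Periodic control gives the matching upper bound, which proves (i).

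By the argument of Appendix F, $J_{\rm per}(\theta)\sim J^*(\theta)$ holds exactly when $\Psi$ has no integer zero. No algorithm decides whether an integer polynomial has an integer zero [17]. Constant polynomials and those with $\Psi(0)=0$ are trivial instances, so the theorem follows. ∎
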